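\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{maintheorem}{Theorem \ref{thm:main}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\dgm}{\operatorname{dgm}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\VR}{\operatorname{VR}}
\newcommand{\dN}{\operatorname{d_N}}
\newcommand{\dB}{\operatorname{d_B}}

\title{\bfseries Stability of the Normalized Bottleneck Distance,\\ One Coordinate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized bottleneck distance $\dN$ compares the Vietoris-Rips persistence diagrams of two finite metric spaces after both are scaled to unit diameter.
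May, Krishnamoorthy, and Gambill proved that $\dN(X,Y)\le 2\norm{\Delta}/\diam(Y)$, where $\Delta$ is the error in the best approximation of the distance matrix of $Y$ by a multiple of that of $X$.
The matching of diagrams behind their bound comes from the stability theorem of persistent homology, which they cite.

We give a short proof that builds the matching directly.
A dimension count expresses each birth and death time as a minimum over one layer of a flag of subspaces.
One flag lets us change the deaths with the births held fixed, and a second lets us change the births with the deaths held fixed.
The proof quotes no stability theorem, and uses no interval decomposition, matrix reduction, or interpolation.
We also show that the constant $2$ is attained, and sharpen the bounds of May et al.\ for Johnson-Lindenstrauss and biLipschitz maps.
\end{abstract}

\section{Introduction}

A change of units rescales the persistence diagram of a data set, so the bottleneck distance $\dB$ can be large between data sets of identical shape.
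May, Krishnamoorthy, and Gambill \cite{MaKrGa2023} removed this effect by dividing each metric by its diameter before comparing diagrams.
Their main theorem says that the resulting distance $\dN$ is small whenever one metric is close to a multiple of the other.

There are two things to prove in such a result: that the normalized metrics are close, and that close metrics have diagrams that can be matched point by point.
The first is an exercise in the triangle inequality.
The difficulty lies in the second, since a single matching must control births and deaths together.
A proof that shortens the first part and cites the second has therefore gained little.

This leads to two questions.
How much persistence theory does the bound really require?
And can births and deaths be handled separately?

\subsection{Our Contributions}

We prove the following theorem of May et al.\ \cite[Theorem 2.10]{MaKrGa2023} from the definitions, in every homological degree and over every field.

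\begin{maintheorem}
Let $X$ and $Y$ be finite metric spaces of positive diameter with a bijection between them.
Then
\[
  \dN(X,Y)\le\frac{2\norm{\Delta}}{\diam(Y)}\,.
\]
\end{maintheorem}

The bijection lets us regard the cycles of $X$ and of $Y$ as elements of one vector space.
We pass from the diagram of $X$ to that of $Y$ through a single intermediate multiset:
\[
  \begin{pmatrix}\text{births in }X\\ \text{deaths in }X\end{pmatrix}
  \xrightarrow{\ \text{vertical moves}\ }
  \begin{pmatrix}\text{births in }X\\ \text{deaths in }Y\end{pmatrix}
  \xrightarrow{\ \text{horizontal moves}\ }
  \begin{pmatrix}\text{births in }Y\\ \text{deaths in }Y\end{pmatrix}.
\]
A telescoping sum (Lemma \ref{lem:count}) shows that the three multisets are well defined and that the outer two are the persistence diagrams.
Each arrow uses only the fact that perturbing a function by at most $\epsilon$ changes its minimum by at most $\epsilon$.
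The two arrows act on different coordinates, so their errors do not add.
Section \ref{sec:methods} contains the whole proof.
Sections \ref{sec:DR} and \ref{sec:example} give an application and a case of equality.

\subsection{Related Work}

May et al.\ estimate the distortion of the bijection between the normalized spaces, and then apply the Gromov-Hausdorff stability theorem of Chazal, de Silva, and Oudot \cite{ChdeSOu2014}.
Their estimate is an instance of an inequality of Massera and Sch\"affer \cite{MaSc1958} for normed spaces, and we use the standard short argument for it.
What we simplify is the construction of the matching.

Bottleneck stability is due to Cohen-Steiner, Edelsbrunner, and Harer \cite{CoEdHa2007}.
The simplest earlier proof we know of the case needed here is the interpolation argument of Cohen-Steiner, Edelsbrunner, and Morozov \cite{CoEdMo2006}, in the form given by Skraba and Turner \cite{SkTu2021}.
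It takes as known that the persistence algorithm computes the diagram by pairing simplices, that the pairs depend only on the order of the simplices, and that the diagram does not depend on how ties are broken.
It then joins the two filtration functions by a segment, cuts the segment wherever two simplices change order, and composes the matchings obtained on the pieces.
We need neither the algorithm nor the subdivision.
One dimension count replaces the three facts, ties need no attention, and there are always just two matchings to compose.

The closest work in strategy is that of Bauer and Lesnick \cite{BaLe2015}.
They factor a morphism of persistence modules through its image, and compose a matching that preserves births with one that preserves deaths.
The idea of moving one endpoint at a time is theirs.
They carry it out using interval decompositions, a structure theorem for submodules and quotients, and bounds in terms of kernels and cokernels.
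Bjerkevik \cite{Bj2021} obtains a matching from rank estimates and Hall's theorem, and Moy \cite{Mo2026} recently obtained one from the pivots of a matrix representing an interleaving morphism.
Both also start from interval decompositions.
These three papers prove the more general algebraic stability theorem, which we do not address.

Our lemma has familiar sources as well.
It is a form of the classical Jordan-H\"older correspondence between two flags, and is akin to the rank formula for persistence pairs in \cite{CoEdMo2006}.
The dimensions it computes make up the birth-death function of McCleary and Patel \cite{McPa2022}.
We keep points of zero persistence so that matchings are bijections, as is done in \cite{SkTu2021} and in the theory of verbose barcodes \cite{MeZh2023,UsZh2016}.
Our contribution is to combine these ideas through a formula with minima, which makes both matchings immediate.
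We are not aware of an earlier proof along these lines.

\subsection{Notation and Definitions}

Let $X$ and $Y$ be metric spaces with $n\ge 2$ points each, and let $f:X\to Y$ be a bijection.
We use $f$ to label both spaces by $\{1,\dots,n\}$, and write $D_X$ and $D_Y$ for their distance matrices.
The norm $\norm{\cdot}$ of a matrix is the largest absolute value of an entry, so $\norm{D_X}=\diam(X)$.

The Vietoris-Rips complex $\VR(X,r)$ consists of the simplices of diameter at most $r$.
(Requiring diameter less than $r$, as in \cite{MaKrGa2023}, changes which ends of the bars are closed but gives the same diagram.)
Fix a field and a degree $k\ge0$.
Let $Z_r(X)$ and $B_r(X)$ be the spaces of reduced $k$-cycles and of $k$-boundaries of $\VR(X,r)$; both are zero for $r<0$.
For $r\le t$, the inclusion $\VR(X,r)\subseteq\VR(X,t)$ induces a map on reduced homology whose rank is $\dim Z_r(X)-\dim(Z_r(X)\cap B_t(X))$.
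As in \cite{CoEdHa2007}, the diagram records these ranks.

\begin{definition}\label{defn:dgm}
The persistence diagram $\dgm(X)$ consists of every point of the diagonal, with infinite multiplicity, and the finite multiset of points $(x,y)$ with $x<y$ that satisfies
\begin{equation}\label{eq:dgm}
  \#\{(x,y): x\le r,\ y>t\}=\dim Z_r(X)-\dim\bigl(Z_r(X)\cap B_t(X)\bigr)
  \quad\text{for all } r\le t .
\end{equation}
\end{definition}

At most one multiset does so, by inclusion-exclusion.
Indeed, the multiplicity of $(x,y)$ is the number of points in a small box $(x-\eta,x]\times(y-\eta,y]$, and this is an alternating sum of the quadrant counts at the four corners.
The endpoints of the bars in a barcode satisfy \eqref{eq:dgm}, so the definition by barcodes gives the same diagram.

\begin{definition}
The bottleneck distance $\dB(X,Y)$ is the infimum of $\sup_p\norm{p-\gamma(p)}_\infty$ over all bijections $\gamma:\dgm(X)\to\dgm(Y)$.
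The normalized bottleneck distance {\rm\cite{MaKrGa2023}} is
\[
  \dN(X,Y)=\dB\bigl(X/\diam(X),\,Y/\diam(Y)\bigr),
\]
where $X/c$ denotes $X$ with its metric divided by $c$.
\end{definition}

Unreduced homology adds one point $(0,\infty)$ to each diagram in degree $0$.
These two points are matched at no cost, so our results hold under that convention too.

\begin{definition}[Metric decomposition \cite{MaKrGa2023}]
For $s\ge0$ put $\Delta_s=D_Y-sD_X$, and let $\Delta$ be a matrix $\Delta_s$ of least norm.
\end{definition}

The least norm is attained because $\norm{\Delta_s}$ is continuous in $s$ and tends to infinity with $s$.

\section{Methods and Results}\label{sec:methods}

We first construct the matching in an arbitrary vector space $V$ of finite dimension $N$.
We then take $V$ to be a space of cycles.

\subsection{Diagrams from Flags}

\begin{definition}
A level function is a map $g:V\setminus\{0\}\to\R$ with finitely many values such that
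$V(g,r)=\{0\}\cup\{z: g(z)\le r\}$ is a subspace for every $r\in\R$.
A flag is a chain of subspaces $0=V_0\subset V_1\subset\dots\subset V_N=V$ with $\dim V_i=i$.
It is adapted to $g$ if every $V(g,r)$ is one of the $V_i$.
\end{definition}

The subspaces $V(g,r)$ are nested, so they can be completed to a flag adapted to $g$.
Given any flag, adapted or not, we write
\[
  g_i=\min\{g(z): z\in V_i\setminus V_{i-1}\},\qquad i=1,\dots,N,
\]
for the minimum of $g$ on its $i$th layer.

\begin{lemma}\label{lem:count}
Let $g$ and $h$ be level functions.
If a flag is adapted to at least one of them, then
\[
  \#\{i: g_i\le r,\ h_i\le t\}=\dim\bigl(V(g,r)\cap V(h,t)\bigr)
  \quad\text{for all } r,t\in\R .
\]
Consequently, the multiset $P(g,h)=\{(g_i,h_i)\}_{i=1}^N$ is the same for all such flags.
\end{lemma}

\begin{proof}
By symmetry, assume that the flag is adapted to $g$.
Write $V(g,r)=V_m$ and $V(h,t)=W$.
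Then $g_i\le r$ exactly when $i\le m$.
Also, $h_i\le t$ exactly when $W$ meets $V_i\setminus V_{i-1}$.
Since $V_{i-1}$ is a hyperplane in $V_i$, the difference $\dim(V_i\cap W)-\dim(V_{i-1}\cap W)$ is $1$ in that case and $0$ otherwise.
Summing over $i\le m$ gives $\dim(V_m\cap W)$, as claimed.
These quadrant counts do not depend on the flag, and they determine the multiset by inclusion-exclusion.
\end{proof}

The freedom to adapt the flag to either function is what produces the matching.

\begin{corollary}\label{cor:match}
Let $g,h,g',h'$ be level functions with $|g-g'|\le\epsilon$ and $|h-h'|\le\epsilon$ everywhere.
Then some bijection $P(g,h)\to P(g',h')$ changes each coordinate of each point by at most $\epsilon$.
\end{corollary}

\begin{proof}
For any one flag we have $|g_i-g'_i|\le\epsilon$ and $|h_i-h'_i|\le\epsilon$, since the minima are taken over the same set.
A flag adapted to $g$ computes both $P(g,h)$ and $P(g,h')$, and gives the bijection $(g_i,h_i)\mapsto(g_i,h'_i)$ between them.
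A second flag, adapted to $h'$, computes both $P(g,h')$ and $P(g',h')$, and gives the bijection $(g_j,h'_j)\mapsto(g'_j,h'_j)$.
Their composition changes each coordinate once, by at most $\epsilon$.
\end{proof}

\subsection{Stability Result}

Applying this to cycles gives the known stability bound for two metrics on one finite set.

\begin{theorem}\label{thm:dB}
$\dB(X,Y)\le\norm{D_X-D_Y}$.
\end{theorem}

\begin{proof}
Let $V$ be the space of reduced $k$-cycles of the full simplex on $\{1,\dots,n\}$.
A simplex is acyclic, so $Z_r(X)=B_r(X)=V$ for $r\ge\diam(X)$.
Hence every nonzero $z\in V$ has a birth time and a death time
\[
  g_X(z)=\min\{r: z\in Z_r(X)\},\qquad h_X(z)=\min\{t: z\in B_t(X)\},
\]
both of which are entries of $D_X$.
These are level functions, with $V(g_X,r)=Z_r(X)$ and $V(h_X,t)=B_t(X)$.
As $g_X\le h_X$, no point of $P(g_X,h_X)$ lies below the diagonal.
By Lemma \ref{lem:count}, exactly $\dim Z_r(X)$ of its points have $x\le r$, and exactly $\dim(Z_r(X)\cap B_t(X))$ of those have $y\le t$.
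Subtracting gives \eqref{eq:dgm}, in which diagonal points are never counted.
So adding the diagonal with infinite multiplicity to $P(g_X,h_X)$ yields $\dgm(X)$.
The same holds for $Y$, with the same space $V$.

Put $\epsilon=\norm{D_X-D_Y}$.
For all $r$ we have $\VR(X,r)\subseteq\VR(Y,r+\epsilon)$ and $\VR(Y,r)\subseteq\VR(X,r+\epsilon)$.
Thus $|g_X-g_Y|\le\epsilon$ and $|h_X-h_Y|\le\epsilon$.
Take the bijection of Corollary \ref{cor:match}, and extend it by the identity on the added diagonal.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be finite metric spaces of positive diameter with a bijection between them.
Then
\[
  \dN(X,Y)\le\frac{2\norm{\Delta}}{\diam(Y)}\,.
\]
\end{theorem}

\begin{proof}
The normalized distance matrices $A=D_X/\diam(X)$ and $A'=D_Y/\diam(Y)$ have norm $1$.
Write $\Delta=D_Y-sD_X$ and $c=s\diam(X)/\diam(Y)\ge0$, so that $A'-cA=\Delta/\diam(Y)$.
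We have $\norm{cA-A}=|c-1|=\bigl|\,\norm{cA}-\norm{A'}\,\bigr|\le\norm{A'-cA}$.
Theorem \ref{thm:dB} for the normalized spaces now gives
\[
  \dN(X,Y)\le\norm{A'-A}\le\norm{A'-cA}+\norm{cA-A}\le 2\norm{A'-cA}=\frac{2\norm{\Delta}}{\diam(Y)}\,.\qedhere
\]
\end{proof}

\section{Applications in Dimension Reduction}\label{sec:DR}

Many reduction methods control ratios of distances.
For these it pays to compare the normalized matrices directly.

\begin{corollary}\label{cor:ratio}
If $\alpha D_X\le D_Y\le\beta D_X$ entrywise, where $0<\alpha\le\beta$, then $\dN(X,Y)\le 1-\alpha/\beta$.
\end{corollary}

\begin{proof}
Let $A$ and $A'$ be as above, and put $\rho=\alpha/\beta$.
Since $\alpha\diam(X)\le\diam(Y)\le\beta\diam(X)$, we have $A'\ge\rho A$ and $A\ge\rho A'$ entrywise.
All entries lie in $[0,1]$, so $\norm{A'-A}\le1-\rho$.
Apply Theorem \ref{thm:dB}.
\end{proof}

A Johnson-Lindenstrauss map with tolerance $0<\epsilon<1$ satisfies the hypothesis with $\alpha=\sqrt{1-\epsilon}$ and $\beta=\sqrt{1+\epsilon}$, and so
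\[
  \dN(X,Y)\le 1-\frac{1-\epsilon}{\sqrt{1-\epsilon^2}}<\epsilon .
\]
An $L$-biLipschitz bijection satisfies it with $\alpha=1/L$ and $\beta=L$, and so
\[
  \dN(X,Y)\le 1-\frac1{L^2}\le\frac{L^2-1}{L}\cdot\frac{\diam(X)}{\diam(Y)}\,.
\]
The rightmost expressions are the bounds in \cite[Corollaries 3.4 and 3.14]{MaKrGa2023}.

\section{A Worked Example}\label{sec:example}

Let $X$ be three points at mutual distance $1$, and let $Y$ be three points with distances $a,a,1$, where $1/2\le a<1$.
Both spaces have diameter $1$, and
\[
  \norm{\Delta}=\min_{s\ge0}\max\{|a-s|,|1-s|\}=\frac{1-a}{2}\,.
\]
In degree $0$, the points off the diagonal are two copies of $(0,1)$ for $X$ and two copies of $(0,a)$ for $Y$.
A bijection sends a copy of $(0,1)$ either to $(0,a)$, at cost $1-a$, or to the diagonal, at cost at least $1/2\ge1-a$.
Hence $\dN(X,Y)\ge1-a=2\norm{\Delta}/\diam(Y)$.
Equality therefore holds in Theorem \ref{thm:main}, and the constant $2$ cannot be lowered even when $\norm{\Delta}/\diam(Y)$ is arbitrarily small.

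\section{Discussion}

The proof is short because Lemma \ref{lem:count} treats births and deaths symmetrically and assumes no relation between them.
In particular, the intermediate multiset $P(g_X,h_Y)$ need not be a persistence diagram.
For equilateral triangles $X$ and $Y$ with sides $2$ and $1$, in degree $1$, it is the single point $(2,1)$, which lies below the diagonal.
Allowing such points spares us from shifting the filtrations and from treating short bars separately.
When $D_Y\le D_X$ entrywise, Lemma \ref{lem:count} shows that the part of $P(g_X,h_Y)$ above the diagonal is the diagram of the image module $Z_r(X)/(Z_r(X)\cap B_r(Y))$.
This is the module through which Bauer and Lesnick \cite{BaLe2015} factor their matching.

The method does rely on a common space of cycles of finite dimension, which the bijection between $X$ and $Y$ supplies.
For infinite metric spaces or abstract interleavings, the general theorems of \cite{BaLe2015,ChdeSOu2014,Mo2026} remain the appropriate tools.

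\end{document}
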